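\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\hP}{\widehat P}
\newcommand{\hR}{\widehat R}
\begin{document}
\title{The critical tail of the optimal state in stochastic linear-quadratic control with random coefficients and regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the tail of the optimal state in non-homogeneous stochastic linear-quadratic (LQ) problems with multi-dimensional state, bounded random coefficients and regime switching, under the standard positivity assumptions. Given constant upper and lower matrix bounds for the Riccati solution and for $DR^{-1}D^{\top}$, the tail at level $\lambda$ is at most $\lambda^{-p_*}\exp(c\sqrt{\log\lambda})$, where $p_*$ is computed from the cross-ratio of the four bounds. Our main concern is the factor that multiplies $\lambda^{-p_*}$, which we examine when the coefficients $A,B,C$ of the state equation vanish. With one regime and a running state cost, the worst factor is $\exp(2\sqrt{\gamma\log\lambda})$ up to powers of $\log\lambda$, with an explicit $\gamma$. For homogeneous problems with one regime and no running state cost, the factor is bounded. If the lower bound for $DR^{-1}D^{\top}$ is positive definite, regime switching alone can raise it to a positive power of $\log\lambda$, but no further.
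\end{abstract}

\textbf{MSC-classification}: 93E20, 49N10, 60H30, 60G44.

\section{Introduction}
LQ control with random coefficients goes back to Bismut \cite{Bi}. The general matrix-valued stochastic Riccati equation was solved by Tang \cite{T03,T15}. Non-homogeneous terms bring in an adjoint backward stochastic differential equation (BSDE), which is linear with unbounded coefficients. Its $L^2$ theory is due to Kohlmann and Tang \cite{KT}.

With regime switching, Hu, Shi and Xu \cite{HSX} treated a scalar state, and Wen et al.\ \cite{WLXZ} treated the homogeneous problem in any dimension. Chen and Luo \cite{CL} solved the non-homogeneous multi-dimensional problem when $DR^{-1}D^{\top}$ is small. Here $D$ is the coefficient of the control in the diffusion and $R$ is the control weight. Solvability does not in fact require smallness (see Lemma \ref{le-solv}). One may therefore ask what the matrix $DR^{-1}D^{\top}$ does govern, and whether the Markov chain interferes with it. We show that it governs the tail of the optimal state. The chain leaves the worst-case exponent of this tail unchanged, but can alter its behaviour at that exponent.

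To our knowledge, two kinds of results go beyond second moments. The $L^p$ estimates for fully coupled forward-backward equations in \cite{HJX,MY} apply when the diffusion depends weakly on the martingale integrand. Reverse H\"older inequalities for matrix-valued stochastic exponentials improve themselves to some larger exponent \cite{DT,J}. Neither approach describes a critical tail. A guide comes from the plane, where gradients of $\kappa$-quasiconformal maps are locally in weak $L^{2\kappa/(\kappa-1)}$ by Astala's theorem \cite{A}. Faraco \cite{F} showed that this exponent is optimal for isotropic elliptic equations. Nesi, Palombaro and Ponsiglione \cite{NPP} found the exponent for two prescribed conductivity matrices, again with a weak-type bound. In LQ control the exponent has the same form, but the weak-type bound can fail.

We make three contributions. First, we bound the tail by $\lambda^{-p_*}\exp(c\sqrt{\log\lambda})$ for bounded coefficients and standard weights, with no smallness condition. Here $p_*=2\kappa/(\kappa-1)$, and $\kappa^2$ is the top eigenvalue of a matrix cross-ratio of the kind used by Siegel \cite{S}. Second, for one regime and $A=B=C=0$, we find the exact coefficient of $\sqrt{\log\lambda}$ in the worst case, in every dimension and for every choice of the matrix bounds. Third, when the running state cost also vanishes, we show that the chain contributes at most a power of $\log\lambda$. Such a power does occur if the lower bound for $DR^{-1}D^{\top}$ is positive definite. We do not determine the best power.

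Our upper bounds use Burkholder's function \cite{B84,B91}, after a change of variables modelled on the passage from an elliptic equation to a Beltrami equation. The link between the constant $p-1$ and the critical exponent is familiar in that setting, see \cite{AIS}. The ladders in our examples are Burkholder's zigzag martingales, which correspond to the staircase laminates of \cite{F}. The new ingredients are the treatment of the lower-order terms and of the chain at the critical exponent, and two mechanisms that restart a ladder.

Section 2 sets up the problem and states three theorems. Section 3 proves them in the same order.

\section{Formulation of the problem and main results}
Let $W$ be a one-dimensional Brownian motion, and let $\alpha$ be an independent Markov chain on $\mathcal M=\{1,\dots,\ell\}$, $\ell\ge1$, with generator $(q_{ij})$. We write $\mathcal F$ and $\mathcal F^W$ for the augmented filtrations of $(W,\alpha)$ and of $W$. Symmetric matrices are ordered as quadratic forms. The letter $c\ge1$ denotes a constant that may change from line to line. It may depend on the data, but not on the initial state $x$ or on the parameters $\lambda,\delta,\varepsilon,M$ used below. We write $F\asymp F'$ for $F'/c\le F\le cF'$.

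The state $X\in\mathbb R^n$ solves
\[
dX=(AX+Bu+b)\,dt+(CX+Du+\sigma)\,dW,\qquad X(0)=x,\quad \alpha_0=i_0,
\]
with all coefficients evaluated at $(t,\alpha_t)$.

\medskip\noindent\textbf{Problem (SLQ).} Among square-integrable $\mathcal F$-progressive controls $u$ with values in $\mathbb R^m$, minimize
\[
\E\Big[\int_0^T\big(\langle Q(X-q),X-q\rangle+\langle R(u-r),u-r\rangle\big)dt+\big\langle G(\alpha_T)(X(T)-g(\alpha_T)),X(T)-g(\alpha_T)\big\rangle\Big].
\]
We use the standing assumptions of \cite{CL}.

\medskip\noindent$(\mathscr A1)$ For each $i$, the processes $A,B,C,D,Q,R,b,\sigma,q,r$ at $(\cdot,i)$ are bounded and $\mathcal F^W$-progressive, and $G(i),g(i)$ are bounded and $\mathcal F^W_T$-measurable.

\medskip\noindent$(\mathscr A2)$ The weights are symmetric, $Q\ge0$, $G\ge0$, and $R$ is uniformly positive definite.

\subsection{Stochastic Riccati equation and adjoint BSDE}
We indicate the regime by a subscript, and omit it when it is $i$. Put
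\[
\hR=R+D^\top PD,\qquad \Gamma=\hR^{-1}(B^\top P+D^\top PC+D^\top\Lambda).
\]
The stochastic Riccati equation (SRE) and the adjoint BSDE are
\begin{align}
dP=&-\Big[PA+A^\top P+C^\top PC+\Lambda C+C^\top\Lambda+Q-\Gamma^\top\hR\Gamma+\sum_jq_{ij}P_j\Big]dt+\Lambda\,dW,\label{SRE}\\
dK=&-\Big[(A-B\Gamma)^\top K+(C-D\Gamma)^\top L+\Gamma^\top(D^\top P\sigma-Rr)+Qq-Pb\notag\\
&\qquad-(C^\top P+\Lambda)\sigma+\sum_jq_{ij}K_j\Big]dt+L\,dW,\label{ADJ}
\end{align}
with $P(T)=G$ and $K(T)=Gg$. Solutions are required to be $\mathcal F^W$-adapted, with $P\ge0$ and $K$ bounded and continuous, and with $\int_0^T(|\Lambda|^2+|L|^2)dt<\infty$ a.s.

We rely on the following theorem of Tang \cite[Corollary 4.4 and Theorem 5.1]{T15}. If $\ell=1$ and $(\mathscr A1)$--$(\mathscr A2)$ hold, then \eqref{SRE} has exactly one solution. Moreover, $\langle P(t)x,x\rangle$ is the least conditional cost of the homogeneous problem started at $(t,x)$, and this cost is attained. The next lemma is a routine consequence. Related results are in \cite{KT,WLXZ}, and the map in the proof is that of \cite{CL}.

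\begin{lemma}\label{le-solv}
Under $(\mathscr A1)$--$(\mathscr A2)$, SRE \eqref{SRE} has a unique solution and BSDE \eqref{ADJ} has a solution. The unique optimal pair $(X^*,u^*)$ satisfies
\begin{equation}\label{fb}
u^*=-\Gamma X^*+\hR^{-1}(B^\top K+D^\top L+Rr-D^\top P\sigma).
\end{equation}
\end{lemma}
\begin{proof}
Let $F=(F_j)$ be a family of bounded, continuous, adapted, nonnegative matrix processes, and let $\|F\|_t$ be its supremum norm on $[t,T]$. Define $\Theta(F)_i$ as Tang's solution with $A$ replaced by $A+\frac12q_{ii}I$ and $Q$ by $Q+\sum_{j\ne i}q_{ij}F_j$. Testing with $u=0$ gives $\|\Theta(F)\|_t\le c_0(1+\int_t^T\|F\|_s\,ds)$. Hence the set $\{\|F\|_t\le c_1e^{c_0(T-t)}\text{ for all }t\}$ is invariant for every $c_1\ge c_0$.

On this set the optimal controls, and thus the optimal states, have conditional $L^2$ norms at most $c|x|$. Inserting the optimal control for $F$ into the problem for $F'$, and conversely, gives $\|\Theta(F)-\Theta(F')\|_t\le c\int_t^T\|F-F'\|_s\,ds$. So a power of $\Theta$ is a contraction, and \eqref{SRE} is uniquely solvable.

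In terms of the state $\bar X=(X,1)$ and the control $u-r$, Problem (SLQ) is homogeneous and satisfies $(\mathscr A1)$--$(\mathscr A2)$. Write the first $n$ rows of its Riccati solution $\mathbf P$ as $(P,-K)$. The corresponding blocks of its SRE are \eqref{SRE} and \eqref{ADJ}. The closed-loop equation given by \eqref{fb} has a solution, because its coefficients are a.s.\ square integrable.

For any control, let $v$ be $u$ minus the right side of \eqref{fb} evaluated at $X$. By It\^o's formula, $\langle\mathbf P\bar X,\bar X\rangle-\int_0^t\langle\hR v,v\rangle ds$ plus the accumulated running cost is a local martingale. For $v=0$, Fatou's lemma shows that the control is square integrable. For square-integrable controls $\E\sup|X|^2<\infty$, so the localization can be removed. Thus $u$ is optimal exactly when $v=0$.
\end{proof}

\subsection{Main results}
Put $N=DR^{-1}D^\top$.

\medskip\noindent$(\mathscr A3)$ There are constant matrices $0\le P_-<P_+$ and $0\le N_-(i)\le N_+(i)$, with $N_-(i)\ne N_+(i)$ for some $i$, such that
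\[
P_-\le P(t,i)\le P_+,\qquad N_-(i)\le N(t,i)\le N_+(i).
\]
Such matrices always exist, so $(\mathscr A3)$ only fixes a choice of them. Let $\kappa^2$ be the largest eigenvalue, over all regimes, of the cross-ratios
\begin{equation}\label{cr}
(I+P_+N_+)(I+P_-N_+)^{-1}(I+P_-N_-)(I+P_+N_-)^{-1}.
\end{equation}
By Lemma \ref{le-S} these eigenvalues are real and $\kappa>1$. Define
\[
p_*=\frac{2\kappa}{\kappa-1},\qquad \Pi=P_+-P_-,\qquad \mathcal T(\lambda)=\PP\Big(\sup_{t\le T}|X^*(t)|\ge\lambda(1+|x|)\Big).
\]

\begin{theorem}\label{th-1}
Under $(\mathscr A1)$--$(\mathscr A3)$, we have $\mathcal T(\lambda)\le\lambda^{-p_*}\exp(c\sqrt{\log\lambda})$ for all $\lambda\ge3$.
\end{theorem}

The second theorem separates the effects of the running cost and of the chain. For $\ell=1$, let $p_*(\varepsilon)$ be the exponent obtained when $P_+$ is replaced by $P_++\varepsilon\Pi$, and put
\[
\Xi=-p_*'(0+).
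\]
This number is positive and is computed in \eqref{Xi}.

\begin{theorem}\label{th-2}
Assume $(\mathscr A1)$--$(\mathscr A3)$ and $A=B=C=0$. Let $\lambda\ge3$.
\begin{enumerate}
\item[(i)] If $\ell=1$ and $Q\le\beta\Pi$ for a constant $\beta>0$, then
\[
\mathcal T(\lambda)\le\lambda^{-p_*}(\log\lambda)^c\exp\big(2\sqrt{\Xi\beta T\log\lambda}\big).
\]
\item[(ii)] If $Q=0$, then $\mathcal T(\lambda)\le\lambda^{-p_*}(\log\lambda)^c$.
\item[(iii)] If $Q,b,\sigma,r,g$ vanish, and either $\ell=1$ or $N_-(i)=0$ for all $i$, then $\mathcal T(\lambda)\le c\lambda^{-p_*}$.
\end{enumerate}
\end{theorem}

The third theorem shows that all three kinds of behaviour occur. In particular, $p_*$ and the order $\sqrt{\log\lambda}$ in Theorem \ref{th-1} are optimal, and so is the coefficient $2\sqrt{\Xi\beta T}$ in Theorem \ref{th-2}.

\begin{theorem}\label{th-3}
Let $T,\beta>0$, and let $0\le P_-<P_+$ and $0\le N_-\le N_+$ be any symmetric $n\times n$ matrices with $N_-\ne N_+$. In each case below there is a problem satisfying $(\mathscr A1)$--$(\mathscr A3)$ with these bounds in every regime, with $R=I_n$ and with $A,B,C,b,\sigma,q,r,g$ zero. For a suitable initial pair and all large $\lambda$, the quantity $\lambda^{p_*}\PP(|X^*(T)|\ge\lambda)$ for this problem is at least
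\begin{enumerate}
\item[(i)] $(\log\lambda)^{-c}\exp\big(2\sqrt{\Xi\beta T\log\lambda}\big)$, with $\ell=1$ and $Q\le\beta\Pi$;
\item[(ii)] $(\log\lambda)^{1/c}$, with $\ell=2$ and $Q=0$, provided that $N_->0$;
\item[(iii)] $1/c$, with $\ell=1$, $Q=0$ and $D$ deterministic.
\end{enumerate}
\end{theorem}

\begin{remark}
If $N\le L_\sigma I$, as in \cite{CL}, and $P\le L_PI$, we may take $P_-=N_-=0$. Then
\[
\kappa=\sqrt{1+L_\sigma L_P},\qquad \Xi=\frac{\kappa+1}{\kappa(\kappa-1)}.
\]
Two-sided bounds can give much more. If $N$ is a constant matrix in each regime, however large, then $\kappa$ can be taken arbitrarily close to $1$, and $X^*$ has moments of all orders.
\end{remark}

\section{Proofs of the main results}
\subsection{The general tail estimate}
For a symmetric matrix $N\ge0$ put
\begin{equation}\label{S}
S(N)=I+\Pi^{1/2}N(I+P_-N)^{-1}\Pi^{1/2}=\Pi^{-1/2}(I+P_+N)(I+P_-N)^{-1}\Pi^{1/2},
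\end{equation}
and let $S_\pm=S(N_\pm)$ in each regime.

\begin{lemma}\label{le-S}
The matrix $S(N)$ is symmetric, at least $I$, and increasing in $N$. The number $\kappa^2$ is the least one with $S_+\le\kappa^2S_-$ in all regimes, and $\kappa>1$. If $\ell=1$, then $p_*(\varepsilon)=p_*-\Xi\varepsilon+O(\varepsilon^2)$, and there is a unit vector $e_*$ such that the numbers $\nu_\pm=\langle S_\pm e_*,e_*\rangle-1$ satisfy
\begin{equation}\label{Xi}
1+\nu_+=\kappa^2(1+\nu_-),\qquad \Xi=\frac{\kappa(\kappa+1)}{(\kappa-1)(1+\nu_+)}.
\end{equation}
\end{lemma}
\begin{proof}
For $N>0$ we have $N(I+P_-N)^{-1}=(N^{-1}+P_-)^{-1}$, which gives the first claim by continuity. The matrix \eqref{cr} equals $\Pi^{1/2}S_+S_-^{-1}\Pi^{-1/2}$, and $S$ is injective. This gives the second claim.

Replacing $P_+$ by $P_++\varepsilon\Pi$ multiplies $S_\pm-I$ by $1+\varepsilon$. Hence
\[
\kappa(\varepsilon)^2=\max_{|v|=1}\frac{1+(1+\varepsilon)\langle(S_+-I)v,v\rangle}{1+(1+\varepsilon)\langle(S_--I)v,v\rangle}.
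\]
An analytic one-parameter family of symmetric matrices has analytic eigenvalues and eigenvectors (Rellich's theorem, \cite[II.6]{K}). We apply this to $S_-^{-1/2}S_+S_-^{-1/2}$. The maximum and a maximizer are therefore analytic on some interval $[0,\varepsilon_0]$. Let $e_*$ be this maximizer at $\varepsilon=0$. By stationarity we may differentiate with $v=e_*$ fixed, which gives $2\kappa'/\kappa=(\kappa^2-1)/(1+\nu_+)$. Since $p_*'=-2\kappa'/(\kappa-1)^2$, we obtain \eqref{Xi}.
\end{proof}

For nonzero vectors $\bx,\by$, Burkholder's function is
\[
U(\bx,\by)=\big(|\by|-(p-1)|\bx|\big)\bs^{p-1},\qquad \bs=|\bx|+|\by|.
\]
Let $U'$ and $U''$ be its first and second derivatives in a direction $(\ba,\bb)$. Burkholder showed that $U''\le0$ when $|\bb|\le|\ba|$. We need a version that tolerates errors.

\begin{lemma}\label{le-U}
Let $p$ lie in a compact subset of $(2,\infty)$. If $\gamma\ge0$ and $|\bb|\le|\ba|+\gamma\bs$, then
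\[
\tfrac12U''+\gamma\bs^{p-1}|\ba|\le c\big(\gamma|U'|+\gamma^2\bs^p\big),
\]
where $c$ depends only on the compact set.
\end{lemma}
\begin{proof}
By homogeneity we may take $\bs=1$. Let $a_1=\langle\ba,\bx\rangle/|\bx|$ and $b_1=\langle\bb,\by\rangle/|\by|$. Differentiation gives, as in \cite{B91},
\begin{align*}
U'&=p\,b_1-p(p-1)|\bx|(a_1+b_1),\\
U''&=-p(p-1)(|\ba|^2-|\bb|^2)-p(p-2)\frac{|\bb|^2-b_1^2}{|\by|}-p(p-1)(p-2)|\bx|(a_1+b_1)^2.
\end{align*}
Define $\Delta\ge0$ by $\Delta^2=(|\ba|^2-|\bb|^2)^++(|\bb|^2-b_1^2)+|\bx|(a_1+b_1)^2$. The formula for $U'$ gives $|b_1|\le c(|U'|+\Delta)$. The same bound then follows for $|\bb|$ and for $|\ba|$. Also $(|\bb|^2-|\ba|^2)^+\le\gamma(|\ba|+|\bb|)$. Therefore
\[
\tfrac12U''+\gamma|\ba|\le-\Delta^2/c+c\gamma(|U'|+\Delta),
\]
and it remains to maximize over $\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-1}]
\emph{Step 1: the Hamiltonian system.} Write $(X,u)$ for the optimal pair and $\Sigma=CX+Du+\sigma$. For each regime $j$ put $Y_j=P_jX-K_j$. While $\alpha_t=i$, put $Z=\Lambda X+P\Sigma-L$. Then \eqref{fb} reads $R(u-r)+B^\top Y+D^\top Z=0$, so that
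\begin{equation}\label{Sig}
\Sigma=-NZ+E,\qquad E=CX+\sigma+Dr-DR^{-1}B^\top Y.
\end{equation}
It\^o's formula gives, still while $\alpha_t=i$,
\begin{equation}\label{Y}
dY_i=-\Big[A^\top Y_i+C^\top Z+Q(X-q)+\sum_{j\ne i}q_{ij}(Y_j-Y_i)\Big]dt+Z\,dW.
\end{equation}

\emph{Step 2: new coordinates.} Let $k=(\kappa-1)/(\kappa+1)=1/(p_*-1)$ and $\rho\ge1$. For each regime define
\begin{gather*}
\eta_i=\Pi^{-1/2}(Y_i-P_-X),\qquad \zeta_i=\Pi^{-1/2}(P_+X-Y_i),\qquad \xi=\eta_i+\zeta_i=\Pi^{1/2}X,\\
\bx_i=k\big(\kappa S_-^{1/2}\eta_i-S_-^{-1/2}\zeta_i,\ \rho\big),\qquad
\by_i=\big(\kappa S_-^{1/2}\eta_i+S_-^{-1/2}\zeta_i,\ \rho\big).
\end{gather*}
The last two are nonzero vectors in $\mathbb R^{n+1}$. While $\alpha_t=i$, let $(\ba,\bb)$ be their $dW$-coefficients. These are linear in $(Z,E)$. If $E=0$, then \eqref{S} and \eqref{Sig} give
\[
\ba=k\big((\kappa I+S')z,0\big),\qquad \bb=\big((\kappa I-S')z,0\big),
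\]
where $z=S_-^{1/2}\Pi^{-1/2}(I+P_-N)Z$ and $S'=S_-^{-1/2}S(N)S_-^{-1/2}$. The spectrum of $S'$ lies in $[1,\kappa^2]$, and $|\kappa-y|\le k(\kappa+y)$ on that interval. So in general
\begin{equation}\label{sub}
|\bb|\le|\ba|+c|E|,\qquad |Z|\le c(|\ba|+|E|).
\end{equation}

\emph{Step 3: a Lyapunov function.} Put
\[
s=|X|+\rho,\quad \hP_i=\Pi^{-1/2}(P_i-P_-)\Pi^{-1/2},\quad w_i=\langle\hP_i(I-\hP_i)\xi,\xi\rangle,\quad \psi_i=\langle\eta_i,\zeta_i\rangle.
\]
We have $0\le\hP_i\le I$, and $\eta_i-\hP_i\xi$ is bounded because $K$ is. Hence
\begin{equation}\label{psi}
0\le w_i\le cs^2,\qquad |\psi_i-w_i|\le cs,\qquad \bs_i:=|\bx_i|+|\by_i|\asymp s.
\end{equation}
Since $|\by_i|^2-|\bx_i|^2/k^2=4\kappa\psi_i\ge-cs$ and $|\by_i|\ge1$, we also have $|\by_i|\asymp s$. Take $p=p_*-\delta$ and $U_i=U(\bx_i,\by_i)$. Then
\begin{equation}\label{Urep}
U_i=\big(\Phi_i\psi_i+k\delta|\by_i|\big)\bs_i^{p-1},\qquad \Phi_i=\frac{4\kappa(1-k\delta)}{|\by_i|+|\bx_i|/k}.
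\end{equation}
Choose $\rho=\delta^{-2}$, so that $1\le\delta^2s$. For all small $\delta>0$, \eqref{psi} and \eqref{Urep} give
\begin{equation}\label{Ucomp}
U_i\asymp w_is^{p-2}+\delta s^p.
\end{equation}

Let $V_i=U_i^{1-\delta}$ and $V=V_{\alpha_t}$. Denote by $\mathcal D$ the drift of $U_i$ while $\alpha_t=i$. The drift of $V$, including the compensator of its jumps, is
\begin{equation}\label{drift}
(1-\delta)V_i\Big[\frac{\mathcal D}{U_i}-\frac\delta2\Big(\frac{U'}{U_i}\Big)^2\Big]+\sum_{j\ne i}q_{ij}(V_j-V_i).
\end{equation}
Suppose that this is at most $\chi(t)V$ for a deterministic $\chi\ge0$. Then $V\exp(-\int_0^t\chi)$ is a nonnegative local supermartingale. Its maximal inequality and \eqref{Ucomp} yield
\begin{equation}\label{master}
\mathcal T(\lambda)\le\delta^{-c}\lambda^{-p_*+c\delta}\exp\Big(\int_0^T\chi(t)\,dt\Big).
\end{equation}

\emph{Step 4: the drift.} We have $|E|\le cs$ and $|u|\le c(s+|Z|)$. By \eqref{Y} and \eqref{sub}, the drift of $(\bx_i,\by_i)$ has norm at most $c(s+|\ba|)$. Lemma \ref{le-U}, with a constant $\gamma$, gives
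\[
\mathcal D\le\tfrac12U''+cs^{p-1}|\ba|+cs^p\le c(|U'|+s^p).
\]
By \eqref{Ucomp}, $s^p\le cU_i/\delta$ and $V_j\le cV_i/\delta$. Since $cy-\frac\delta2y^2\le c^2/(2\delta)$ for all $y$, we may take $\chi=c/\delta$. For large $\lambda$, choose $\delta=(\log\lambda)^{-1/2}$ in \eqref{master}. The remaining values $\lambda\ge3$ are covered by enlarging $c$.
\end{proof}

\subsection{The effects of the running cost and of the chain}
In this subsection $A=B=C=0$. We begin with a Harnack inequality between regimes. It depends on the fact that the coefficients see only the current regime, and not the history of the chain.

\begin{lemma}\label{le-H}
If $Q=0$, $j\neq i$ and $q_{ij}>0$, then $w_j(t)\le c\,w_i(t)/(T-t)$ for $t<T$.
\end{lemma}
\begin{proof}
Fix a constant $a>0$ with $R\ge aD^\top\Pi D$, and put $H_i=(aI+\hP_i)^{-1}$. Then $\hR\ge D^\top\Pi^{1/2}H^{-1}\Pi^{1/2}D$, which implies
\[
0\le F:=\Pi^{1/2}D\hR^{-1}D^\top\Pi^{1/2}\le H.
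\]
Let $\widehat\Lambda=\Pi^{-1/2}\Lambda\Pi^{-1/2}$. Along the chain, $\hP$ has drift $\widehat\Lambda F\widehat\Lambda\ge0$, and $H$ has drift
\[
H\widehat\Lambda(H-F)\widehat\Lambda H+\sum_{l\ne i}q_{il}H_i(\hP_l-\hP_i)H_l(\hP_l-\hP_i)H_i\ge0.
\]
So both are bounded matrix submartingales. Moreover $a^{-1}I-H\asymp\hP$ and $H-(1+a)^{-1}I\asymp I-\hP$. Start the chain from $i$ at time $t$, and write $\pi_{il}$ for its transition probabilities. The two submartingale inequalities give
\[
\hP_i(t)\asymp\sum_l\pi_{il}(T-t)\,\E[\hP_l(T)\,|\,\mathcal F^W_t],\qquad
I-\hP_i(t)\asymp\sum_l\pi_{il}(T-t)\,\E[I-\hP_l(T)\,|\,\mathcal F^W_t].
\]
For $0<h\le T$ we have $\pi_{il}(h)\asymp h^{d(i,l)}$, where $d(i,l)$ is the least number of jumps from $i$ to $l$. If $l$ is inaccessible, then $\pi_{il}=0$. As $d(i,l)\le d(j,l)+1$, it follows that $\pi_{jl}(h)\le c\pi_{il}(h)/h$. Hence
\[
\hP_j\le\frac{c}{T-t}\hP_i,\qquad I-\hP_j\le\frac{c}{T-t}(I-\hP_i).
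\]
The lemma now follows from the identity
\[
w_i=\min_{y\in\mathbb R^n}\big\{\langle\hP_iy,y\rangle+\langle(I-\hP_i)(\xi-y),\xi-y\rangle\big\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-2}]
We keep Steps 1--3 above and improve Step 4. As before, it suffices to treat large $\lambda$. Now $|E|\le c\le c\delta^2s$. Lemma \ref{le-U} with $\gamma=c\delta^2$ gives $\frac12U''\le c\delta^2|U'|+cU_i$. The bounded drifts $b$ and $Qq$ contribute at most $cs^{p-1}\le cU_i$ to $\mathcal D$. The rest of the drift keeps $\xi$ fixed and moves $\eta_i$ with velocity
\[
v=-\widehat Q\xi+\sum_{j\ne i}q_{ij}(\eta_i-\eta_j),\qquad \widehat Q=\Pi^{-1/2}Q\Pi^{-1/2},\qquad |v|\le cs.
\]
Differentiate \eqref{Urep} along this motion. The derivative of $\psi_i$ is $\langle\zeta_i-\eta_i,v\rangle$. The other factors contribute at most $c(|\psi_i|s^{p-2}+\delta s^p)\le cU_i$. Since $\eta\mapsto\langle\eta,\xi-\eta\rangle$ is concave,
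\[
\langle\zeta_i-\eta_i,\eta_i-\eta_j\rangle\le\psi_i-\psi_j\le w_i+cs,
\]
so the switching part of $v$ also contributes at most $cU_i$. Finally,
\[
\langle\zeta_i-\eta_i,-\widehat Q\xi\rangle=\langle\widehat Q\eta_i,\eta_i\rangle-\langle\widehat Q\zeta_i,\zeta_i\rangle\le\langle\widehat Q\eta_i,\eta_i\rangle.
\]
Altogether,
\begin{equation}\label{D}
\mathcal D\le c\delta^2|U'|+cU_i+\Phi_i\bs_i^{p-1}\langle\widehat Q\eta_i,\eta_i\rangle.
\end{equation}

(i) Carry out the whole construction with $P_++\varepsilon\Pi$ in place of $P_+$, where $\delta\le\varepsilon\le1$. The constants are uniform in $\varepsilon$, and $p_*$ becomes $p_*(\varepsilon)$. Now $\widehat Q\le\beta I$ and $(1+\varepsilon)\hP\le I$, so $w\ge\varepsilon|\hP\xi|^2$. By \eqref{psi},
\[
\langle\widehat Q\eta,\eta\rangle\le\frac\beta\varepsilon(\psi+cs).
\]
By \eqref{Urep} and \eqref{Ucomp}, the last term of \eqref{D} is at most $\beta U/\varepsilon+cs^{p-1}/\varepsilon\le(\beta/\varepsilon+c)U$. So we may take $\chi=\beta/\varepsilon+c$. Then \eqref{master} and Lemma \ref{le-S} give
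\[
\mathcal T(\lambda)\le\delta^{-c}\lambda^{-p_*}\exp\Big(\frac{\beta T}{\varepsilon}+(\Xi\varepsilon+c\varepsilon^2+c\delta)\log\lambda\Big).
\]
Choose $\varepsilon^2=\beta T/(\Xi\log\lambda)$ and $\delta=1/\log\lambda$.

(ii) The last term of \eqref{D} vanishes. If $q_{ij}>0$, then Lemma \ref{le-H} and \eqref{Ucomp} give $U_j/U_i\le c\min\{1/\delta,1/(T-t)\}$. So we may take $\chi(t)=c/(T-t+\delta)$, for which $\exp(\int_0^T\chi)\le\delta^{-c}$. Choose $\delta=1/\log\lambda$ in \eqref{master}.

(iii) Here $K=0$, $E=0$ and $\psi_i=w_i$. Along the chain, $\eta$ and $\zeta$ are local martingales by \eqref{Y}. Take $\delta=0$ and $\rho=1$, so that $U\asymp ws^{p_*-2}$ by \eqref{Urep}. By \eqref{sub}, $U''\le0$.

If $N_-=0$ in all regimes, then $S_-=I$. A jump of the chain changes $(\eta,\zeta)$ by some $(y,-y)$, and so changes both $\bx$ and $\by$ by $((\kappa-1)y,0)$. By Lemma \ref{le-U}, $U$ is concave along such lines. Under either hypothesis, therefore, $U$ is a nonnegative supermartingale.

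Let $\lambda'=\lambda(1+|x|)/2$ and let $\tau$ be the first time at which $|X|=\lambda'$. Then
\[
\E[w(\tau);\tau\le T]\le c(1+|x|)^{p_*}(\lambda')^{2-p_*}.
\]
The $dW$-coefficients of $\eta$ and $\zeta$ are $y_0$ and $-S(N)y_0$, where $y_0=\Pi^{-1/2}(I+P_-N)Z$, and their jumps are opposite. Hence the nonnegative process $w=\langle\eta,\zeta\rangle$ has drift at most $-|y_0|^2\le-|\Sigma|^2/c$. This gives $\E[\int_\tau^T|\Sigma|^2dt\,|\,\mathcal F_\tau]\le c\,w(\tau)$ on $\{\tau\le T\}$. By Doob's inequality,
\[
\mathcal T(\lambda)\le\PP\Big(\tau\le T,\ \sup_{t\ge\tau}|X(t)-X(\tau)|\ge\lambda'\Big)\le c(\lambda')^{-2}\,\E[w(\tau);\tau\le T]\le c\lambda^{-p_*}.\qedhere
\]
\end{proof}

\subsection{Construction of the extremal problems}
We now write $p=p_*$ and take $e_*$ and $\nu_\pm$ from Lemma \ref{le-S}. Note that $\nu_->0$ if $N_->0$.

\medskip\noindent\emph{Reduction to a scalar state.} Consider scalar problems with $dX=\sqrt{\nu(t)}\,u\,dW$, $X(0)=1$ and $R=1$. Here $\nu(t)\in\{\nu_-,\nu_+\}$ and $Q(t)\in[0,\beta]$ do not depend on the regime. With $F_i=Q+\sum_jq_{ij}P_j$, the SRE and the equation of the optimal state are
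\[
dP_i=\Big[\frac{\nu\Lambda_i^2}{1+\nu P_i}-F_i\Big]dt+\Lambda_i\,dW,\qquad dX=-\frac{\nu\Lambda}{1+\nu P}X\,dW.
\]
Suppose that $0\le P\le1$. Put $v=\Pi^{1/2}e_*$, so that $vv^\top\le\Pi$. Define an $n$-dimensional problem with $R=I_n$, with $D=N_\pm^{1/2}$ when $\nu=\nu_\pm$, and with state weights $Qvv^\top$ and $P_-+Gvv^\top$. By \eqref{S} and the Sherman--Morrison formula,
\[
v^\top D\big(I+D(P_-+Pvv^\top)D\big)^{-1}Dv=\frac{\nu}{1+\nu P}.
\]
Hence its Riccati solution is $(P_-+Pvv^\top,\Lambda vv^\top)$, and $(\mathscr A3)$ holds. Its optimal state from $x=v/|v|^2$ satisfies $\langle v,X^*\rangle=X$. So it suffices to construct scalar problems with $0\le P\le1$.

Let $\varphi_\nu(y)=y/(1+\nu y)$. On an interval where $\nu$ is constant, It\^o's formula gives
\begin{equation}\label{two}
d\varphi_\nu(P_i)=\frac{-F_i\,dt+\Lambda_i\,dW}{(1+\nu P_i)^2},\qquad
d\big[(1+\nu P_i)X\big]=-\nu F_iX\,dt\quad\text{while }\alpha_t=i.
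\end{equation}

\medskip\noindent\emph{Splits.} When $\ell=1$ we build $P$ forward in time and set $G=P(T)$. By uniqueness, it is the solution of the SRE. Unless stated otherwise, $Q=0$, $\nu=\nu_-$ and $P$ is held constant. Put
\[
a_-=(1+\nu_-P)X,\qquad a_+=\frac{(1+\nu_+P)X}{\kappa},\qquad z(P)=\frac{a_+}{a_-}=\frac1\kappa+\frac{\nu_+-\nu_-}{\kappa}\varphi_{\nu_-}(P).
\]
The function $z$ increases from $1/\kappa$ to $\kappa$ on $[0,1]$. Let $\bar P=z^{-1}(1)$. We call $\max(a_-,a_+)$ the \emph{level}. It is comparable to $X$.

A \emph{split} on an interval $[t,t']$ uses a constant $\nu=\nu_\pm$. It makes $\varphi_\nu(P)$ a martingale with two possible end values, selected by $W(t')-W(t)$. By \eqref{two}, $a_\pm$ stays constant, so $a_\mp$ is an affine function of $\varphi_\nu(P)$. Thus, in as short a time as we like, we can keep one of $a_-,a_+$ fixed and send the other to one of two prescribed values while preserving its mean. The only constraint is $a_+/a_-\in[1/\kappa,\kappa]$.

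\medskip\noindent\emph{Ladders.} Fix \emph{exits} $0\le d_0<\bar P<d_1\le1$. Starting from $a_-=a_+=a$, a \emph{rung} of size $h$ has two splits. The first sends $a_-$ to $(1+h)a$ or to $a/z(d_1)$. The latter outcome is an exit at $P=d_1$. If there is no exit, the second split sends $a_+$ to $(1+h)a$ or to $z(d_0)(1+h)a$. The latter outcome is an exit at $P=d_0$. For small $h$ the exit probabilities at $d_0$ and $d_1$ are $\mu_0h+O(h^2)$ and $\mu_1h+O(h^2)$, where
\[
\mu_0=\frac1{1-z(d_0)},\qquad \mu_1=\frac1{1-1/z(d_1)}.
\]
Both rates are at least $p/2$, with equality for $d_0=0$ and $d_1=1$ respectively.

A \emph{ladder of height} $H\in(0,\infty]$ uses rungs of sizes $1/j_0,1/(j_0+1),\dots$ on consecutive deterministic intervals. It stops at an exit, or at the \emph{top}, which is reached once the level has been multiplied by at least $e^H$. The level never decreases on a ladder. The probability of multiplying it by $j/j_0$ without an exit is $(j_0/j)^{\mu_0+\mu_1}(1+O(1/j_0))$, uniformly in $j$. As $j_0\to\infty$, the outcome and the logarithmic gain $y$ in level therefore converge in law, with
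\begin{equation}\label{law}
\PP(\text{exit at }d_\iota,\ \text{gain}\in dy)=\mu_\iota e^{-(\mu_0+\mu_1)y}dy\quad(0<y<H),\qquad \PP(\text{top})=e^{-(\mu_0+\mu_1)H}.
\end{equation}
A \emph{full ladder} has $H=\infty$, $d_0=0$ and $d_1=1$. It fits into any time interval and a.s.\ ends after finitely many splits. For a fixed large $j_0$ and initial state $x_0$,
\begin{equation}\label{full}
\PP(\text{final state}\ge\lambda)\ge c^{-1}(x_0/\lambda)^p\qquad(\lambda\ge x_0).
\end{equation}

\medskip\noindent\emph{Branches.} To cover all large $\lambda$ with one problem, we select a branch at random. Let $E_M$, $M\ge1$, be an event of probability $M^{-2}$ determined by the increment of $W$ over $[T/(2M+2),T/(2M)]$. Almost surely only finitely many of these events occur. We follow branch $M$ from time $T/(2M)$ if $M$ is the largest index whose event occurs. This rule is adapted, and it selects $M$ with probability at least $M^{-2}/2$.

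\begin{proof}[Proof of Theorem \ref{th-3}]
Part (iii) follows from \eqref{full}, applied to a single full ladder on $[0,T]$.

\medskip(i) We use the running cost to restart ladders. Keep $P=\bar P$ until a branch is selected. Branch $M$ has duration $T_M=T-T/(2M)$. It consists of a full ladder followed by $j_0$ time slots. If $P=0$ at the start of a slot, nothing happens in it. If $P=1$, we take three steps.
\begin{itemize}
\item Put $Q=\beta$ and $\Lambda=0$ for a time $h$. This lowers $P$ to $1-\beta h$ and leaves $X$ unchanged.
\item Use a split with $\nu=\nu_+$ to send $P$ to $\bar P$ or back to $1$.
\item If $P=\bar P$, run a new full ladder.
\end{itemize}
The splits and ladders are made so fast that $j_0h\to T_M$ as $j_0\to\infty$. During the first two steps the level equals $a_+$, and it is multiplied by at least $1-\beta h$. So all the slots together lose only a bounded factor. A restart has probability
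\[
\frac{\varphi_{\nu_+}(1)-\varphi_{\nu_+}(1-\beta h)}{\varphi_{\nu_+}(1)-\varphi_{\nu_+}(\bar P)}=\varrho\beta h+O(h^2),\qquad
\varrho=\frac{1+\nu_+\bar P}{(1+\nu_+)(1-\bar P)}.
\]
The equation $z(\bar P)=1$ is equivalent to $(1+\nu_+)\bar P=\kappa(1-\bar P)$. Hence $\varrho=(\kappa+1)/(1+\nu_+)$, and $\varrho p/2=\Xi$ by \eqref{Xi}.

We may toss the restart coin in every slot, whether or not it is used. At least $j+1$ ladders are run if $j$ coins succeed and the first $j$ ladders exit at $1$. As $j_0\to\infty$, the number of successes becomes Poisson with mean $\varrho\beta T_M$. By \eqref{law}, each ladder in the limit has an exponential gain with parameter $p$, and independently exits at $1$ with probability $1/2$. So for every $j$, the lower limit of the probability that the total gain of the ladders exceeds $M$ is at least
\[
e^{-\varrho\beta T_M}\frac{(\varrho\beta T_M)^j}{j!}\cdot2^{-j}\cdot e^{-pM}\frac{(pM)^j}{j!}
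\ \ge\ c^{-1}e^{-pM}\frac{(\Xi\beta T_MM)^j}{(j!)^2}.
\]
Take $j=\lfloor\sqrt{\Xi\beta T_MM}\rfloor$, and then fix $j_0$ large, depending on $M$. By Stirling's formula and the probability of selecting branch $M$,
\[
\PP\big(X(T)\ge e^M/c\big)\ge c^{-1}M^{-3}\exp\big(-pM+2\sqrt{\Xi\beta TM}\big).
\]
Choosing $M=\lceil\log(c\lambda)\rceil$ proves (i).

\medskip(ii) Now the chain restarts the ladders. Let $\ell=2$, $q_{12}=q_{21}=1$ and $Q=0$. After a time $h$ the chain is in the other regime with probability $\pi(h)=(1-e^{-2h})/2$.

\emph{Step 1: ideal values.} We specify $\nu$ and $G$ through a tree of splits driven by $W$ alone, separated by waiting periods on whose Brownian increments nothing depends. We first treat the splits as instantaneous, and compute $P$ backward and $X$ forward by two rules.
\begin{itemize}
\item Across a split, $\varphi_\nu(P_i)$ is averaged for each $i$, and $(1+\nu P)X$ is constant for the current regime.
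\item Across a waiting period of length $h$, $P_i$ is replaced by $(1-\pi(h))P_i+\pi(h)P_{3-i}$, and $X$ is constant.
\end{itemize}
Since $\varphi_\nu$ is concave and increasing, $P_i$ before a split is at most its mean after the split.

Fix a small $\theta<T/2$ and put $t_l=T-\theta^l$. Let the regimes $i_1,i_2,\dots$ alternate, with $i_1=i_0$. Branch $M$ has rounds $l=1,\dots,M+1$. Round $l$ starts at time $t_l$, and its ladders refer to the value $P_{i_l}$, which starts at $\bar P$. For $l\le M$ it has three parts.
\begin{enumerate}
\item[(a)] Run a ladder of height $l\log(1/\theta)$ with exits $0$ and $1-\pi(\theta^l)$. At the lower exit set $G\equiv0$. At the upper exit set $G(i)=1_{\{i=i_l\}}$.
\item[(b)] From the top of (a), run a ladder of height $\theta^{-l-1}$ with exits $y_l$ and $1$. At the upper exit set $G\equiv1$, and at the top set $G\equiv\bar P$.
\item[(c)] From the lower exit of (b), wait until $t_{l+1}$ and start round $l+1$, whatever the chain has done.
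\end{enumerate}
Round $M+1$ consists of (a), followed from its top by a full ladder on $[t_{M+2},T]$ with the same $G$ in both regimes. On this last ladder $P_1=P_2$, so the chain has no effect and both values start at $\bar P$.

The stated values of $G$ produce the stated exit values. It remains to define $y_l$, which we do by backward induction. Let $o_l$ be the value in the regime other than $i_l$ at the start of round $l$. It is deterministic, because the splitting probabilities do not depend on the level. Put
\[
y_l=\pi_l\bar P+(1-\pi_l)o_{l+1},\qquad \pi_l=\pi(\theta^l-\theta^{l+1}).
\]
At the exits of (a), the other regime has value at most $\theta^l$. For large $j_0$, the top of (a) has probability at most $\theta^l$. Hence $o_l\le2\theta^l$, and making $o_l$ small is the purpose of (a). Uniformly in $l$ and $M$, it follows that
\begin{equation}\label{yl}
y_l=\pi_l\bar P(1+O(\theta)),\qquad \pi_l=\theta^l(1+O(\theta)).
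\end{equation}

\emph{Step 2: the gain in one round.} Suppose that $\alpha_{t_l}=i_l$. Call round $l\le M$ successful if it reaches (c) and $\alpha_{t_{l+1}}=i_{l+1}$. We compute the expectation, restricted to success, of the $p$-th power of the factor by which the level is multiplied. We use the limit law \eqref{law}.

In (a) we have $\mu_0+\mu_1=p+O(\theta^l)$, so (a) contributes $\exp(-O(\theta^l)\,l\log(1/\theta))$. In (b) we have $\mu_1=p/2$ and $\mu_0=p/2+\mu$, where $\mu\asymp\theta^l$ uniformly in small $\theta$. So (b) contributes
\[
\frac{\mu_0}{\mu}\big(1-e^{-\mu\theta^{-l-1}}\big),\qquad
\frac{\mu_0}{\mu}=\frac{1-z(0)}{z(y_l)-z(0)}=\frac{\varphi_{\nu_-}(\bar P)}{\varphi_{\nu_-}(y_l)}.
\]
In (c) the chain changes regime with probability $\pi_l$. The level then passes from $(1+\nu_-y_l)X$ to $(1+\nu_-\bar P)X$. By \eqref{yl}, as $\theta\to0$ the product of the three contributions is
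\[
(1+o(1))\,\frac{\pi_l\bar P}{y_l}\Big(\frac{1+\nu_-\bar P}{1+\nu_-y_l}\Big)^{p-1}\longrightarrow(1+\nu_-\bar P)^{p-1}>1,
\]
uniformly in $l$ and $M$. This is where $\nu_->0$ is used.

Fix $\gamma$ strictly between $1$ and this limit, and then fix $\theta$ small. Choose $j_0$ large in each round, from the last round to the first. Then each round $l\le M$ contributes at least $\gamma$, and part (a) of round $M+1$ contributes at least $1/2$.

Let $\mathcal S$ be the event that the first $M$ rounds succeed and the final full ladder is reached. Let $X'$ be the state at the start of that ladder. Given $X(t_1)=1$ and $\alpha_{t_1}=i_1$, the Markov property and the heights of the ladders give
\begin{equation}\label{mass}
\E[(X')^p;\mathcal S]\ge\gamma^M/c,\qquad X'\le\exp(c\theta^{-M})\ \text{ on }\mathcal S.
\end{equation}

\emph{Step 3: true values.} Give each of the finitely many splits before the final ladder a duration $h$, and shorten the waiting periods accordingly. Keep the splitting probabilities and $G$ unchanged. On waiting periods $\Lambda=0$, so the second rule is exact. Since $0\le G\le1$, we have $0\le P\le1$ and $|F_i|\le1$.

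By \eqref{two}, the averaging rule holds with error at most $h$. The rule for $X$ holds up to a factor $e^{O(h)}$ if the chain does not jump during the split. As $h\to0$, backward induction shows that $P$ tends to its ideal value at every node. The same then holds uniformly for $X$ on the event that the chain jumps during none of these splits, and this event has probability tending to $1$. Intersecting $\mathcal S$ with it, we obtain \eqref{mass} for the true state once $h=h(M)$ is small.

On $[0,t_1]$ we have $\nu=\nu_-$. With probability at least $e^{-T}$, independently of $W$, the chain does not jump before $t_1$. In that case $X(t_1)\asymp1$ by \eqref{two}. Combining \eqref{mass} and \eqref{full} with the probability of selecting branch $M$, we find
\[
\PP(X(T)\ge\lambda)\ge c^{-1}M^{-2}\gamma^M\lambda^{-p}\qquad\text{whenever }\lambda\ge\exp(c\theta^{-M}).
\]
The largest admissible $M$ equals $\log\log\lambda/\log(1/\theta)+O(1)$, which proves (ii).
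\end{proof}

\end{document}
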